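# A sharp correlation threshold for collapsed importance-weighted variational inference in sparse Gaussian regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorised approximations to spike-and-slab posteriors can misreport inclusion probabilities when predictors are correlated. For a fixed dataset, a suitably tempered importance-weighted objective removes this error as the number $N$ of importance samples grows. We determine when importance weighting is needed in high dimensions, and how large $N$ must then be. The design is Gaussian with a well-conditioned, exponentially decaying covariance. The data follow the spike-and-slab model with a standard normal slab, known noise variance and known prior inclusion probability. The dimension $p$ is at most polynomial in the sample size $n$, and the expected sparsity $s\le p/2$ lies between $n^\delta$ and $n^{1-\delta}$. No minimum signal strength is imposed. We identify an explicit quantity $K$ that governs the global maximisers of the collapsed objective. For autoregressive correlation $r$ and $s$ polynomially smaller than $p$, it is asymptotic to $\{s^2/(np^{1-r})\}^{1/(1+r)}$. If $K$ is bounded, the ordinary evidence lower bound already recovers the whole posterior over models in total variation. If $K$ grows polynomially, recovering every inclusion probability requires $\log N\ge K^{1-o(1)}$ for any Rényi parameter, and $\log N=K^{1+o(1)}$ suffices for a suitable one. With fewer samples, many predictors whose inclusion probability is near one half are assigned a probability near zero. A local reweighting of a pilot model recovers all inclusion probabilities on both sides of the threshold from at most $p+1$ evaluations of the collapsed posterior.

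## 1 Introduction

Posterior inclusion probabilities (PIPs) are the main output of Bayesian variable selection. They are sums over $2^p$ models, so they are often approximated by the parameters of a factorised variational distribution. Carbonetto and Stephens (2012) observed that these approximations deteriorate under correlated predictors. Mai, Quiroz and Tran (2026) proposed keeping the factorised family and changing the objective. They integrate out the continuous parameters and maximise the variational Rényi importance-weighted (VR-IWAE) bound (Burda et al., 2016; Daudel et al., 2023). For a fixed posterior, they bound the PIP error by $C\{\alpha+1/(N\alpha)\}^{1/2}$, where $N$ is the number of importance samples and $\alpha$ is the Rényi parameter. Their constant depends on the least likely model and can be exponentially large. The bound therefore does not say what the method achieves as the problem grows.

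Existing high-dimensional theory leaves this open too. Contraction rates are known for factorised approximations (Ray and Szabó, 2022; Huang et al., 2026) and their mixtures (Li et al., 2026), but they do not control the PIP of a borderline predictor. Ray and Szabó point out that the effect of correlation on variational Bayes is poorly understood. Mukherjee and Sen (2022) give conditions under which mean field is correct to leading order, while Qiu (2023) shows that it can fail when $n$ and $p$ are proportional. Under a minimum signal condition the posterior concentrates on one model (Castillo et al., 2015; Yang et al., 2016), and no uncertainty remains to be approximated. Daudel et al. (2023) show that importance weighting gains little in high dimensions when the weights of a given proposal are approximately log-normal. Their result does not describe the PIPs of the optimised proposal.

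We ask how much correlation a factorised approximation can tolerate, and how many importance samples it needs beyond that point. We answer both questions for Gaussian designs with exponentially decaying correlations, with data generated from the prior, known hyperparameters, $p$ polynomial in $n$ and sparsity $s\le n^{1-\delta}$. For the covariance $r^{|j-k|}$ used in the experiments of Mai et al. (2026), with $s$ polynomially smaller than $p$, the boundary is, up to logarithmic factors,
$$
s^2=n\,p^{1-r}.
$$

There are three contributions. First, below the boundary, the maximiser of the collapsed evidence lower bound (ELBO) is asymptotically exact in total variation. Second, above it, we determine up to logarithmic factors the value of $\log N$ at which the VR-IWAE maximiser recovers all PIPs. This value is a power of $n$, so polynomially many importance samples move the boundary by at most logarithmic factors. Third, we show that a local reweighting recovers all PIPs throughout, so the cost comes from the objective rather than from the posterior.

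Several ideas are borrowed. We localise the posterior with a supremum-norm estimator, as Kumar et al. (2025) do to obtain a sampler for nearly isotropic designs with $n\gtrsim s^3\operatorname{polylog}p$. The splitting of a rare-signal regression into small clusters, with correlation-dependent exponents, comes from the frequentist work of Ji and Jin (2012) and Jin et al. (2014). Chatterjee and Diaconis (2018) relate $\log N$ to an information quantity for a fixed proposal. Our local formula has the form of the single-effect posterior of Wang et al. (2020).

Section 2 states the results and Section 3 concludes. Auxiliary results are in Section S1 and the main proofs in Section S2.

## 2 Methodology

### 2.1 The regression model and its collapsed posterior

Let $y=X\beta^0+\varepsilon$, where the $n$ rows of $X$ are independent $N(0,\Sigma)$ vectors in $\mathbb R^p$ and $\varepsilon\sim N(0,I_n)$. Each predictor is active independently with probability $s/p$. Active coefficients are independent $N(0,1)$ variables, and the others are zero. The variables $X$, $\beta^0$ and $\varepsilon$ are independent.

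We identify a model $\gamma\in\{0,1\}^p$ with its set of predictors and write $\gamma^0$ for the true model. The collapsed posterior is
$$
P(\gamma)\propto\Big(\frac{s}{p-s}\Big)^{|\gamma|}N\big(y;0,I_n+X_\gamma X_\gamma^\top\big),\tag{2.1}
$$
and the PIPs are $\rho_j^\star=P(j\in\gamma)$.

**Assumption 1.** There are constants $C_0\ge1$ and $\delta\in(0,1/2)$, independent of $n$, such that:

(i) $\Sigma_{jj}=1$, $\lambda_{\min}(\Sigma)\ge1/C_0$ and $|\Sigma_{jk}|\le C_0e^{-|j-k|/C_0}$;

(ii) $n^\delta\le s\le n^{1-\delta}$ and $2s\le p\le n^{C_0}$.

Part (i) covers stationary invertible ARMA correlations and well-conditioned blocks of bounded size. Neighbouring predictors may have any fixed correlation below one. The expected number of active coefficients below the noise level $n^{-1/2}$ is of order $s/\sqrt n$, which may diverge polynomially.

### 2.2 Importance-weighted variational inference in growing dimension

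Let $q$ be a product-Bernoulli distribution with probabilities $\rho\in[0,1]^p$. The VR-IWAE bound falls short of the log marginal likelihood by
$$
\operatorname{gap}_{N,\alpha}(q)=-\frac1{1-\alpha}\,\mathbb E\log\bigg[\frac1N\sum_{i=1}^N\Big\{\frac{P(\gamma^{(i)})}{q(\gamma^{(i)})}\Big\}^{1-\alpha}\bigg],\qquad \gamma^{(i)}\overset{\text{iid}}\sim q,\tag{2.2}
$$
where $N\ge1$ and $\alpha\in[0,1)$. This is continuous in $\rho$ on the closed cube. We write $\widehat q$, with probabilities $\widehat\rho$, for any global minimiser. For $N=1$ the gap is $\operatorname{KL}(q\|P)$, so $\widehat q$ maximises the ELBO.

Put
$$
L=\log n,\qquad D=\lceil L^2\rceil,\qquad \Lambda=\sqrt n\,(p-s)/s .
$$
Let $S=\{j:\sqrt n|\beta^0_j|>3L\}$ be the set of strong signals and $V$ its complement. For $j,k\in V$, let $r_{jk}$ be the partial correlation under $\Sigma$ of predictors $j$ and $k$ given those in $S$. Define
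$$
K=\sum_{j,k\in V:\ 0<k-j\le D}\Lambda^{-2/(1+|r_{jk}|)}.\tag{2.3}
$$
Throughout, "with high probability" means with probability tending to one over $(X,\beta^0,\varepsilon)$.

**Theorem 1.** *Under Assumption 1 there is $c>0$, and for each $\epsilon\in(0,1/4)$ there is $c_\epsilon>0$, such that the following hold with high probability, simultaneously for all the stated $N$ and $\alpha$ and all global optimisers.*

*(a) For $N=1$, $\operatorname{KL}(\widehat q\|P)\le KL^{-c}+n^{-c}$. For every $N\ge1$ and $\alpha\in(0,1)$,*
$$
\operatorname{TV}(\widehat q,P)^2\le\frac{KL^{-c}+n^{-c}}{2\alpha}.
$$

*(b) If $K\ge L^4$ and $\log N\le K/L^2$, then for every $\alpha\in[0,1)$ at least $c_\epsilon K/L$ predictors satisfy*
$$
\rho_j^\star\ge\tfrac12-\epsilon\qquad\text{and}\qquad\widehat\rho_j\le\epsilon .
$$

*(c) If $\log N\ge(1+K)L^8$ and $\alpha=p^{-4}$, then $\|\widehat\rho-\rho^\star\|_2\le n^{-c}$.*

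For autoregressive predictors, $K$ has a closed form.

**Corollary 1.** *Let $\Sigma_{jk}=r^{|j-k|}$ with $r\in(0,1)$ fixed. Suppose that Assumption 1(ii) holds and $s\le pn^{-\delta}$. Then $K/K_\star\to1$ in probability, where*
$$
K_\star=\Big(\frac{s^2}{n\,p^{1-r}}\Big)^{1/(1+r)} .
$$
*Hence, for fixed $\eta\in(0,1/2)$, the following hold.*

*(a) If $s^2=O(np^{1-r})$, the ELBO maximiser satisfies $\operatorname{TV}(\widehat q,P)\to0$ in probability.*

*(b) If $K_\star\ge n^\eta$ and $\log N\le K_\star^{1-\eta}$, then with high probability $\|\widehat\rho-\rho^\star\|_\infty\ge\frac12-\eta$ for all $\alpha\in[0,1)$.*

*(c) If $K_\star\ge n^\eta$, $\log N\ge K_\star^{1+\eta}$ and $\alpha=p^{-4}$, then $\|\widehat\rho-\rho^\star\|_2\to0$ in probability.*

For example, take $r=0.8$ and $p=n^2$. One importance sample is enough up to $s=n^{0.7}$, whereas $s=n^{0.88}$ requires $N=\exp(n^{0.2+o(1)})$. With fewer samples the largest error is asymptotically no better than that of reporting $1/2$ for every predictor. The lower bound allows any $\alpha$, so it includes the choice $\alpha\asymp N^{-1/2}$ of Mai et al. (2026).

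The transition is caused by *ties*: pairs of correlated predictors of which either one explains a borderline signal. When $K\ge L^4$, the number of ties is at least of order $K/L$. A product distribution that supports both members of a tie often includes them together, which lowers the log posterior by an amount of order $\log n$. Discarding one member costs only about $\log2$. Importance weighting changes this comparison only when some draw avoids nearly all the double inclusions at once.

The three simulation settings of Mai et al. (2026) give $K_\star\approx0.1$, $0.4$ and $0.3$. These values are only indicative, since their noise variance and prior differ from ours. They place the experiments near the boundary, where a moderate $N$ can be expected to help.

### 2.3 Post-processing by local reweighting

Distant ties can be resolved separately. We first construct a pilot model by $\ell_1$ minimisation and debiasing, both standard devices.

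Split the rows into halves $(X_1,y_1)$ and $(X_2,y_2)$. Let $\widehat\beta$ minimise $\|\beta\|_1$ subject to $\|y_1-X_1\beta\|_2\le\sqrt n$, with $\widehat\beta=0$ if this is infeasible. For each $j$, regress $y_2-X_2\widehat\beta$ on the columns of $X_2$ with index within distance $D$ of $j$, and let $d_j$ be the fitted coefficient of column $j$. Put
$$
\widetilde\theta_j=\sqrt n(\widehat\beta_j+d_j),\qquad \widehat S=\{j:|\widetilde\theta_j|>2L\}.
$$
Set $\check\rho_j=1$ for $j\in\widehat S$, and otherwise
$$
\check\rho_j=\frac{P(\widehat S\cup\{j\})}{P(\widehat S)+\sum_{k\notin\widehat S,\ |k-j|\le D}P(\widehat S\cup\{k\})}.\tag{2.4}
$$

**Theorem 2.** *Under Assumption 1 there is $c>0$ such that $\|\check\rho-\rho^\star\|_\infty\le n^{-c}$ with high probability.*

The normalising constant cancels in (2.4). The procedure needs one convex programme, $p$ small least-squares fits and at most $p+1$ evaluations of (2.1). It uses the ordering of the predictors but does not require $\Sigma$ to be known.

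## 3 Conclusion and future research

Under Assumption 1, the single quantity $K$ determines, up to logarithmic factors, both where the collapsed factorised approximation stops being exact and the value of $\log N$ that restores its PIPs. Weighting whole models becomes stretched-exponentially expensive past the boundary, while reweighting locally remains cheap.

Theorem 1 concerns global optimisers and does not address the convergence of stochastic gradient ascent. We have also fixed the noise variance and the prior inclusion probability, which Mai et al. (2026) integrate out. Treating these hyperparameters, allowing long-range correlations and closing the logarithmic gaps are left open.

## S1 Additional material

### S1.1 Conventions and standard facts

Assumption 1 is in force and $n$ is large. The positive constants $c$ and $C$ depend only on $(C_0,\delta)$ and may change between appearances. A quantity is *negligible* if it is $O(e^{-cL^2})$. Unmarked norms are Euclidean or operator norms. For a square matrix, a subscript $T$ denotes the principal submatrix.

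Put $A=X/\sqrt n$, $\theta=\sqrt n\beta^0$ and $M=\lceil(1+s/\sqrt n)L^4\rceil$. Then
$$
\sqrt n\le\Lambda\le n^C,\quad \frac p\Lambda\le\frac{2s}{\sqrt n},\quad \frac p{\Lambda^2}\le2n^{-\delta},\quad M\le n^{1/2-c},\quad K\le\frac{pD}{\Lambda}\le \frac s{L^2}.\tag{S1.1}
$$
We can therefore fix a constant $r_0\in(0,1/2)$ such that
$$
p\Lambda^{-2/(1+r_0)}\le n^{-\delta/2}.\tag{S1.2}
$$
We use three standard facts.

**(F1)** For every index set $T$, both $(\Sigma_T)^{-1}$ and the Schur complement of $\Sigma_T$ in $\Sigma$ have spectrum in $[c,C]$ and entries bounded by $Ce^{-c|j-k|}$.

This is the Combes–Thomas argument. Let $\Omega=\operatorname{diag}(e^{cj})_{j\in T}$. For small $c$, row and column sums give $\|\Omega\Sigma_T\Omega^{-1}-\Sigma_T\|\le1/(2C_0)$. Thus $\|\Omega(\Sigma_T)^{-1}\Omega^{-1}\|\le2C_0$, which gives the decay of the inverse. Exponential decay is preserved by products, which handles the Schur complement. In particular, $|r_{jk}|\le1-c$ for $j\ne k$, and $|r_{jk}|\ge r_0$ implies $|j-k|\le C$.

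**(F2)** Let $Y$ have $k$ columns and at most $n$ independent $N(0,\Omega/n)$ rows, with $\|\Omega\|\le C$. For $k+x\le n$,
$$
\|Y^\top Y-\mathbb EY^\top Y\|\le C\sqrt{(k+x)/n}
$$
with probability at least $1-2e^{-x}$ (Vershynin, 2018, Theorem 4.6.1).

**(F3)** If $X_1$ has $n_1$ rows, then with probability at least $1-Ce^{-cn_1}$, for all $v$,
$$
n_1^{-1/2}\|X_1v\|\ge\tfrac14\|\Sigma^{1/2}v\|-9\sqrt{(\log p)/n_1}\,\|v\|_1
$$
(Raskutti et al., 2010, Theorem 1).

### S1.2 Localisation of the posterior

**Lemma S1.** *For $x\ge1$, $\Pr(\|\widetilde\theta-\theta\|_\infty>x)\le Cp(e^{-cx^2}+e^{-cs})$.*

*Proof.* Except with probability $Ce^{-cs}$, the vector $\beta^0$ is feasible, $|\gamma^0|\le2s$ and (F3) holds. Then $v=\beta^0-\widehat\beta$ satisfies $\|v\|_1\le2\|v_{\gamma^0}\|_1\le2\sqrt{2s}\|v\|$ and $\|X_1v\|\le2\sqrt n$. Hence $\|v\|\le C$.

Condition on such a $v$, and let $J$ be the window used for $d_j$. The residual $y_2-X_2\widehat\beta$ follows a Gaussian linear model on the columns in $J$. Its coefficient vector is $v_J+(\Sigma_J)^{-1}\Sigma_{J,J^c}v_{J^c}$, and its noise is independent of these columns with variance at most $C$. By (F1), the $j$th coefficient differs negligibly from $v_j$. By (F2), the least-squares variance is at most $C/n$, except with probability $Ce^{-cn}$. A Gaussian tail bound and a union bound over $j$ complete the proof. ∎

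A *close pair* consists of two distinct indices at distance at most $5D$. Let $\mathcal A_k$ be the set of models $\gamma$ for which $\gamma\cap V$ contains $k$ disjoint close pairs, and put
$$
\mathcal G=\{S\cup T:T\subset V,\ |T|\le M\},\qquad\mathcal H=\mathcal G\setminus\mathcal A_1 .
$$

**Lemma S2.** *With high probability, $\widehat S\in\mathcal G$, the mass $P(\gamma\notin\mathcal G\text{ or }\gamma\not\supset\widehat S)$ is negligible, and*
$$
P(\mathcal A_k)\le n^{-ck}\qquad\text{for all }1\le k\le s/L^2 .
$$

*Proof.* If a set of models $\mathcal E$ depends only on $(X,y)$, then $\mathbb EP(\mathcal E)=\Pr(\gamma^0\in\mathcal E)$. Let $\widehat V=\{j:|\widetilde\theta_j|\le4L\}$. On the event $\|\widetilde\theta-\theta\|_\infty\le L$, whose complement has negligible probability, we have $S\subset\widehat S\subset\gamma^0$ and $V\subset\widehat V$.

For every $x>0$, $\Pr(0<|\theta_j|\le x)\le x/\Lambda$. On the event above, $|\gamma^0\cap\widehat V|$ is at most the number of $j$ with $0<|\theta_j|\le5L$. This number is binomial with mean at most $M/L^2$, so it exceeds $M$ with probability at most $e^{-M}$. By Markov's inequality, with high probability $P$ gives negligible mass to
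$$
\{\gamma\not\supset\widehat S\}\cup\{|\gamma\cap\widehat V|>M\}.
$$
This proves the second claim. The first follows because some member of $\mathcal G$ contains $\widehat S$.

Define $\widehat{\mathcal A}_k$ like $\mathcal A_k$, with $\widehat V$ in place of $V$, and let $x=L\sqrt k$. If $\|\widetilde\theta-\theta\|_\infty\le x$, every $j\in\gamma^0\cap\widehat V$ has $0<|\theta_j|\le5x$. By Lemma S1, the bound $k!\ge(k/e)^k$ and (S1.1),
$$
\mathbb EP(\widehat{\mathcal A}_k)\le Cpe^{-ckL^2}+\frac{(5Dp)^k}{k!}\Big(\frac{5x}\Lambda\Big)^{2k}\le n^{-k}+\Big(\frac{CL^4p}{\Lambda^2}\Big)^k\le n^{-\delta k/2}.
$$
Markov's inequality and a union bound give $P(\widehat{\mathcal A}_k)\le n^{-\delta k/4}$ for all the stated $k$, with high probability. Finally, $\mathcal A_k\subset\widehat{\mathcal A}_k$ when $V\subset\widehat V$. ∎

### S1.3 Reduction to a Gaussian sequence

We work on the high-probability event $|S|\le2s$. Let $\Gamma$ be the Schur complement of $\Sigma_S$ in $\Sigma$, and put $n'=n-|S|$ and $H=(n'/n)\Gamma$. For $u\in\mathbb R^V$ and $T\subset V$, define
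$$
F(T)=\log\frac{P(S\cup T)}{P(S)},\qquad \bar F(T)=-|T|\log\Lambda-\tfrac12\log\det H_T+\tfrac12u_T^\top H_T^{-1}u_T,
$$
and $R=F-\bar F$. For $k\in V\setminus T$, write $\partial_kF(T)=F(T\cup\{k\})-F(T)$, and similarly for $\bar F$ and $R$.

**Lemma S3.** *On an enlarged probability space there is a vector $u$, with $u\mid\theta\sim N(H\theta_V,H)$, for which each of the following holds with high probability.*

*(a) $\|u\|_\infty\le CL$ and $\min_\gamma P(\gamma)\ge e^{-n^C}$.*

*(b) $|\partial_kR(T)|\le n^{-c}$ for all $|T|\le M$ and $k\in V\setminus T$.*

*(c) For any one law $q$ of $T$ that is a function of $(\theta,u)$, $\ \mathbb E_q[(e^{2|R(T)|}-1)\mathbf 1\{|T|\le M\}]\le n^{-c}$.*

*Proof.* The lower bound on $P$ follows from (2.1), since $\|X\|$ and $\|y\|$ are at most $n^C$ with high probability. Condition on $\theta$. For the error bounds we may assume that $\|\theta\|_\infty\le L\sqrt n$, $\|\theta\|^2\le4sn$, and $\theta_V$ has at most $M$ nonzero entries. All bounds below hold with high probability, uniformly over $|T|\le M+1$.

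**Step 1: Removing the strong signals.** Let $\Pi=(I+X_SX_S^\top)^{-1}$. By the determinant lemma and the Woodbury identity, $F$ is given by the formula for $\bar F$ with $(H,u)$ replaced by
$$
H'=I/n+A_V^\top\Pi A_V,\qquad u'=A_V^\top\Pi y .
$$
Let the columns of $U$ be an orthonormal basis of the orthogonal complement of the columns of $X_S$. Put $B=U^\top A_V$ and $\tilde y=U^\top y$. By (F2), $\|\Pi-UU^\top\|\le C/n$ and $\|A_T\|\le C$. Hence $\|H_T'-B_T^\top B_T\|\le C/n$. Moreover,
$$
u'-B^\top\tilde y=A_V^\top(\Pi-UU^\top)(A_V\theta_V+\varepsilon)+A_V^\top w,\qquad w=A_S(I+X_S^\top X_S)^{-1}\theta_S .
$$
The first term has entries $O(n^{-1/2})$. For the second, $\|w\|\le1$, and
$$
A_S^\top w=n^{-1}\{\theta_S-(I+X_S^\top X_S)^{-1}\theta_S\}
$$
has entries $O(L/\sqrt n)$. Each column $A_j$, $j\in V$, is the sum of $A_S(\Sigma_S)^{-1}\Sigma_{S,j}$ and an $N(0,\Gamma_{jj}I/n)$ vector independent of $X_S$. By (F1), $\|(\Sigma_S)^{-1}\Sigma_{S,j}\|_1\le C$. Thus $\|u'-B^\top\tilde y\|_\infty\le CL/\sqrt n$.

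**Step 2: Separating the scores from the Gram matrix.** Given $X_S$, the $n'$ rows of $B$ are independent $N(0,\Gamma/n)$ vectors, and $\tilde y=B\theta_V+U^\top\varepsilon$. Put
$$
g=\Gamma\theta_V,\qquad\omega^2=1+\theta_V^\top g/n,\qquad\Gamma'=\Gamma-gg^\top/(n\omega^2).
$$
Then $B-\tilde yg^\top/(n\omega^2)$ is independent of $\tilde y$ and has independent $N(0,\Gamma'/n)$ rows. Rotating $\tilde y$ onto the first axis gives
$$
B^\top\tilde y=\frac{\|\tilde y\|^2}{n\omega^2}\,g+\frac{\|\tilde y\|}{\sqrt n}\,\xi,\qquad B^\top B=\frac{B^\top\tilde y\tilde y^\top B}{\|\tilde y\|^2}+Y^\top Y .
$$
Here $\xi\sim N(0,\Gamma')$, the matrix $Y$ has $n'-1$ independent $N(0,\Gamma'/n)$ rows, and $\tilde y$, $\xi$ and $Y$ are independent. With a further independent $\zeta\sim N(0,1)$, set
$$
u=\frac{n'}n\,g+\sqrt{\frac{n'}n}\Big(\xi+\frac{\zeta g}{\sqrt n\,\omega}\Big).
$$
This vector has the stated law and is independent of $Y$ given $\theta$.

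We have $\|g\|_\infty\le CL$ by (F1), $\|\xi\|_\infty\le L$, $\omega^2-1\le n^{-1/2}$ and $\|\tilde y\|^2=n'+O(L\sqrt n)$. Consequently $\|u\|_\infty\le CL$, which completes (a). With $W=Y^\top Y-\mathbb EY^\top Y$, we also obtain
$$
\|u'-u\|_\infty\le \frac{CL^2}{\sqrt n},\qquad\|H'_T-H_T-W_T\|\le \frac{CML^2}n,\qquad\|W_T\|\le C\sqrt{\frac{ML}n},
$$
where the last bound uses (F2) and a union bound over $T$.

**Step 3: Expansion.** Put $v_T=H_T^{-1}u_T$ and $Q_T=H_T^{-1}+v_Tv_T^\top$. Both $\|u_T\|^2$ and $\operatorname{tr}Q_T$ are at most $CML^2$. Expanding the inverse and the log determinant to first order gives
$$
R(T)=-\tfrac12\operatorname{tr}(Q_TW_T)+O\Big(\frac{ML^3}{\sqrt n}+\frac{M^2L^4}n\Big).\tag{S1.3}
$$
The remainder is at most $n^{-c}$ by (S1.1).

For (b), let $d=(-H_T^{-1}H_{T,k},\,1)$, and let $H_{\cdot\cdot|T}$ denote the Schur complement of $H_T$ in $H$. Up to the factor $n'/n$, the matrix $H_T^{-1}$ is a block of $(\Sigma_{S\cup T})^{-1}$. So (F1) gives $\|d\|_1\le C$ and $H_{kk|T}\ge c$. After padding with zeros,
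$$
H_{T\cup\{k\}}^{-1}-H_T^{-1}=dd^\top/H_{kk|T}.
$$
Hence $\|v_{T\cup\{k\}}-v_T\|\le CL$, and $Q_{T\cup\{k\}}-Q_T$ has rank at most three and norm at most $C\sqrt ML^2$. The trace in (S1.3) therefore changes by at most $CML^{5/2}/\sqrt n\le n^{-c}$.

For (c), condition on $(\theta,u)$. The trace has the form $n^{-1}\sum_{i<n'}\sum_l\mu_l(\chi_{il}-1)$, with independent $\chi^2_1$ variables $\chi_{il}$, weights $\mu_l\ge0$ and $\sum_l\mu_l\le CML^2$. For small $c$, its moment generating function at $\pm n^c$ is at most $\exp(Cn^{2c}M^2L^4/n)\le2$. By Jensen's inequality, $\mathbb Ee^{|\operatorname{tr}(Q_TW_T)|}\le4^{n^{-c}}$. Average over $q$, apply Markov's inequality and use (S1.3). ∎

Define the scores and single-predictor odds
$$
z_j=u_j/\sqrt{H_{jj}},\qquad a_j=e^{\bar F(\{j\})}=\Lambda^{-1}H_{jj}^{-1/2}e^{z_j^2/2},
$$
and the windows $J_j=\{k\in V:|k-j|\le D\}$. The correlation matrix of $H$ is $(r_{jk})$.

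**Lemma S4.** *With high probability, the following hold for all $|T|,|T'|\le M$ and $k\in V\setminus(T\cup T')$. Both $\partial_kF(T)$ and $\partial_k\bar F(T)$ lie in $[-CL,CL^2]$. If $T\cap J_k=T'\cap J_k$, then $\partial_k\bar F(T)-\partial_k\bar F(T')$ is negligible and $|\partial_kF(T)-\partial_kF(T')|\le n^{-c}$. If $T\cap J_k=\varnothing$, the two increments equal $\log a_k$ up to these respective errors.*

*Proof.* Put $u_{k|T}=u_k-H_{k,T}H_T^{-1}u_T$, which is $O(L)$ because $\|d\|_1\le C$. Then
$$
\partial_k\bar F(T)=-\log\Lambda-\tfrac12\log H_{kk|T}+u_{k|T}^2/(2H_{kk|T}).
$$
Adding $i\notin J_k$ to $T$ lowers $H_{kk|T}$ by $H_{ki|T}^2/H_{ii|T}$ and $u_{k|T}$ by $H_{ki|T}u_{i|T}/H_{ii|T}$. Both changes are negligible by (F1). At most $2M$ additions and deletions lead from $T$ to $T'$. Lemma S3(b) transfers the conclusions to $F$. ∎

**Lemma S5.** *Let $S'$ be $S$ or $\widehat S$, and put $o_k=P(S'\cup\{k\})/P(S')$. With high probability, uniformly over $j\notin S'$,*
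$$
\rho_j^\star=\frac{o_j}{1+\sum_{k\in J_j\setminus S'}o_k}+O(n^{-c}).
$$
*For $S'=S$, the same holds with $a_k$ in place of $o_k$.*

*Proof.* Let $J=J_j\setminus S'$ and $\mathcal H'=\{\gamma\in\mathcal H:\gamma\supset S'\}$. By Lemma S2, $P(\mathcal H')\ge1-n^{-c}$. Partition $\mathcal H'$ into the set $\mathcal H_0$ of models that avoid $J$ and the sets $\mathcal H_k$ of models that contain $k\in J$.

If $\gamma\in\mathcal H_k$, then $\gamma\setminus\{k\}$ agrees with $S'$ within distance $5D$ of $k$. By Lemma S4, adding any $l\in J$ to $\gamma\setminus\{k\}$ multiplies its probability by $o_l\{1+O(n^{-c})\}$. Adding $j$ to a member of $\mathcal H_0$ likewise multiplies its probability by $o_j\{1+O(n^{-c})\}$.

Deleting $j$ from members of $\mathcal H_j$, or replacing it by some $l\in J$, produces distinct models. Their total mass is at most one, so
$$
P(\mathcal H_j)\Big(1+\sum_{l\in J}o_l\Big)\le\{1+O(n^{-c})\}\,o_j .
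$$
This gives the upper bound, since $\rho_j^\star\le P(\mathcal H_j)+n^{-c}$.

Conversely, adding $j$ on $\mathcal H_0$, and replacing $k$ by $j$ on $\mathcal H_k$, are injections into the models that contain $j$. Up to factors $1+O(n^{-c})$, we get $o_jP(\mathcal H_0)\le\rho_j^\star$ and $o_jP(\mathcal H_k)\le o_k\rho_j^\star$. Summing gives the lower bound. The last claim follows from Lemma S4. ∎

### S1.4 A product approximation

In the expectations of this and the next subsection we condition on $S$. The $\theta_j$, $j\in V$, are then independent. Each has an atom at zero and otherwise a density at most $1/\Lambda$, supported on $[-3L,3L]$. We write $\mathbb E_0$ for expectation under $u\sim N(0,H)$.

Call $j\in V$ *hot* if $a_j>1/L$. Visit the hot indices in decreasing order of $a_j$, and declare one a *peak* if no earlier peak lies within distance $D$. Call $j$ *quiet* if $J_j$ contains no hot index. Peaks and quiet indices are *free*, and the remaining indices of $V$ are *suppressed*.

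Put $a_j^{\max}=\max_{k\in J_j}a_k$. The construction has three properties.

1. Two distinct free indices within distance $D$ of each other are both quiet.
2. A suppressed $j$ has some $k\in J_j\setminus\{j\}$ with $a_k\ge\max(a_j,1/L)$.
3. A suppressed $j$ has a peak $k(j)$ within distance $2D$ with $a_{k(j)}\ge a_j^{\max}$.

Define
$$
b_j=\frac{a_j}{\max(1,a_j^{\max})},\qquad K_1=\sum_{j\text{ suppressed}}b_j,\qquad K_2=\sum_{j\text{ quiet}}\ \sum_{k\in J_j\setminus\{j\}}a_ja_k .
$$

**Lemma S6.** *With high probability, $\sum_{j\in V}\min(1,a_j)\le M/10$ and $K_1+LK_2\le KL^{-c}+n^{-c}$.*

*Proof.* **Step 1: Change of measure.** Splitting at $|z_j|=\sqrt{2\log\Lambda}$ gives $\mathbb E_0\min(1,a_j)\le C\sqrt L/\Lambda$. By (F1), signals at distance more than $D$ from a set of indices have a negligible effect, in total variation, on the law of the corresponding scores. A window contains a nonzero $\theta_l$ with probability at most $CDL/\Lambda$. Thus $\mathbb E\sum_j\min(1,a_j)\le CpDL/\Lambda\le CM/L$, and Markov's inequality proves the first claim.

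Now let $\phi$ be a function of $u_{J_j}$ with $0\le\phi\le\min(1,a_j)$. We claim that
$$
\mathbb E\phi\le C\,\mathbb E_0\Big[\phi\Big(1+\sum_{l\in J_j}a_l\Big)\Big]+L^C\Lambda^{-2}.\tag{S1.4}
$$
Consider the nonzero $\theta_l$ with $l\in V$ and $|l-j|\le2D$, and ignore negligible errors.

- If there is none, the contribution is at most $\mathbb E_0\phi$.
- If there is exactly one, at $l\in J_j$, the contribution is at most $\Lambda^{-1}\int\mathbb E_0[\phi\,e^{xu_l-x^2H_{ll}/2}]\,dx=\sqrt{2\pi}\,\mathbb E_0[\phi a_l]$.
- If there is exactly one and it lies outside $J_j$, the contribution is at most $(CDL/\Lambda)\,\mathbb E_0\min(1,a_j)$.
- Two or more occur with probability at most $(CDL/\Lambda)^2$.

This proves (S1.4).

**Step 2: A bivariate integral.** For $j\ne k$, put
$$
\psi_{jk}=\frac{a_ja_k}{\max(1/L,a_j,a_k)}=\min(a_j,a_k)\min\{1,L\max(a_j,a_k)\}.
$$
Let $\bar r=\max(r_0,|r_{jk}|)$, $\nu=(1-\bar r)/(1+\bar r)\in[c,1-c]$ and $\tau^2=2\log(\Lambda/L)\asymp L$. The null density of $(z_j,z_k)$ is at most $C\exp\{-(z_j^2+z_k^2)/(2+2\bar r)\}$. Writing $x\le w$ for the two absolute values,
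$$
\begin{aligned}
\mathbb E_0\psi_{jk}&\le\frac C\Lambda\int_0^\infty\!\!\int_0^we^{x^2/2}\min\{1,e^{(w^2-\tau^2)/2}\}\,e^{-(x^2+w^2)/(2+2\bar r)}\,dx\,dw\\
&\le\frac C\Lambda\int_0^\infty\min\{1,e^{(w^2-\tau^2)/2}\}\frac{e^{-\nu w^2/2}}{1+w}\,dw\ \le\ \frac{Ce^{-\nu\tau^2/2}}{\Lambda\tau^2}.
\end{aligned}
$$
Since $1+\nu=2/(1+\bar r)$ and $1-\nu\ge r_0$, this yields
$$
\mathbb E_0\psi_{jk}\le CL^{-r_0}\Lambda^{-2/(1+\bar r)}.\tag{S1.5}
$$
By (S1.2), the sum of these expectations over $j\in V$ and $k\in J_j\setminus\{j\}$ is at most $CKL^{-r_0}+n^{-c}$.

**Step 3: The two sums.** For $K_1$, let $\phi_j$ be $b_j$ times the indicator that $a_k\ge\max(a_j,1/L)$ for some $k\in J_j\setminus\{j\}$. By property 2, $K_1\le\sum_j\phi_j$. For such a $k$ we have $b_j(1+a_j)\le2a_j=2\psi_{jk}$, and $b_ja_l\le\psi_{jl}$ for every $l\in J_j\setminus\{j\}$. Therefore
$$
\phi_j\Big(1+\sum_{l\in J_j}a_l\Big)\le3\sum_{k\in J_j\setminus\{j\}}\psi_{jk}.
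$$

For $K_2$, let $\phi_{jk}=a_ja_k\mathbf 1\{j\text{ quiet}\}\le\psi_{jk}/L$. At most $C$ indices $l$, including $j$ itself, have $|r_{jl}|\ge r_0$, and for these we use $\phi_{jk}a_l\le\phi_{jk}$. For the other $l\in J_j$ we use $\phi_{jk}a_l\le\phi_{jl}$. By (S1.5) and (S1.2), the null expectations of these latter terms sum over $(j,k,l)$ to at most $CpD^2\Lambda^{-2/(1+r_0)}\le n^{-c}$.

Applying (S1.4) to each $\phi_j$ and $\phi_{jk}$, and using (S1.1), gives $\mathbb E(K_1+LK_2)\le CKL^{-r_0}+n^{-c}$. Markov's inequality completes the proof. ∎

**Lemma S7.** *With high probability, the following hold.*

*(a) Some product distribution $q$ satisfies $\operatorname{KL}(q\|P)\le KL^{-c}+n^{-c}$.*

*(b) Some product distribution $q_0$, with all probabilities in $[p^{-2}/2,\,1-p^{-2}/2]$, makes $P\{\gamma:P(\gamma)>e^tq_0(\gamma)\}$ negligible, where $t=C(1+K)L^6$.*

*Proof.* Let $q$ include $S$, exclude the suppressed indices, and include each free $j$ independently with odds $a_j$. Put $\Xi=\prod_{j\text{ free}}(1+a_j)$ and $Z=1/P(S)$. Let $\mathcal F$ consist of the models $S\cup T\in\mathcal G$ in which the elements of $T$ are free and more than $D$ apart. By Lemma S4,
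$$
P(\gamma)=\frac\Xi Z\,q(\gamma)\exp\{R(T)+O(e^{-cL^2})\},\qquad\gamma=S\cup T\in\mathcal F.\tag{S1.6}
$$

**Step 1: The divergence in terms of $Z$.** Let $T$ be a set of at most $M$ free indices. Let $m(T)$ count those that have another element of $T$ within distance $D$. These are quiet, so they have $a_j\le1$, and $\mathbb E_qm(T)\le K_2$. Adding the elements of $T$ one at a time, Lemma S4 gives
$$
\bar F(T)\ge\sum_{j\in T}\log a_j-CLm(T)-O(e^{-cL^2}).
$$
By Lemma S6, $q(|T|>M)\le e^{-M}$, while $F(T)-\sum_{j\in T}\log a_j\ge-n^C$ for all $T$ by Lemma S3(a). Together with Lemma S3(c), this yields
$$
0\le\operatorname{KL}(q\|P)=\log\frac Z\Xi-\mathbb E_q\Big[F(T)-\sum_{j\in T}\log a_j\Big]\le\log\frac Z\Xi+CLK_2+n^{-c}.\tag{S1.7}
$$

**Step 2: An upper bound on $Z$.** For $\gamma\in\mathcal H$, let $I(\gamma)$ be its set of suppressed indices. Replace each $j\in I(\gamma)$ by $k(j)$ if $a_{k(j)}>1$, and delete it otherwise. Each index moves by at most $2D$, so the elements in $V$ remain more than $D$ apart at every stage. The result lies in $\mathcal F$.

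By Lemma S4 and property 3, the probability before the move of $j$ is at most $2b_j$ times the probability after it. For fixed $I(\gamma)$ the map is injective. Hence, for every set $I$ of suppressed indices,
$$
P\{\gamma\in\mathcal H:I(\gamma)=I\}\le P(\mathcal F)\prod_{j\in I}2b_j.\tag{S1.8}
$$
Summing over $I$ gives $1-n^{-c}\le e^{2K_1}P(\mathcal F)$. By (S1.6) and Lemma S3(c), $P(\mathcal F)\le(1+n^{-c})\Xi/Z$. Thus $\log(Z/\Xi)\le2K_1+n^{-c}$. Part (a) follows from (S1.7) and Lemma S6, after decreasing $c$.

**Step 3: Posterior draws are close to $\mathcal F$.** Put $x=\lceil(1+K)L^4\rceil$. Let $\mathcal B$ be the set of models in $\mathcal G$ that enter $\mathcal F$ after at most $2x$ deletions.

By Lemma S2, all but negligible posterior mass lies in $\mathcal G\setminus\mathcal A_{\lceil L\rceil}$. For $\gamma$ in this set, delete a maximal family of disjoint close pairs from $\gamma\cap V$. This removes at most $2L$ indices and leaves some $\gamma'\in\mathcal H$. Lemma S4 gives $P(\gamma)\le e^{CL^3}P(\gamma')$, and each $\gamma'$ has at most $(p+1)^{2L}$ preimages. If $\gamma\notin\mathcal B$, then $|I(\gamma')|>x$. By (S1.8), such models have total mass at most
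$$
e^{CL^3}\sum_{k>x}\frac{(2K_1)^k}{k!}\le\exp(CL^3+2eK_1-x).
$$
Since $K_1\le1+K$, the mass $P(\mathcal B^c)$ is negligible.

**Step 4: A truncated second moment.** Obtain $q_0$ by replacing each probability $\rho_j$ of $q$ by $(1-p^{-2})\rho_j+p^{-2}/2$. Suppose that $\gamma\in\mathcal B$ reduces to $\gamma''\in\mathcal F$. Then $P(\gamma)\le e^{CL^2x}P(\gamma'')$ and $q_0(\gamma)\ge e^{-CLx}q(\gamma'')$. Each $\gamma''$ arises from at most $(p+1)^{2x}$ models. Therefore
$$
\sum_{\gamma\in\mathcal B}\frac{P(\gamma)^2}{q_0(\gamma)}\le e^{CL^2x}\sum_{\gamma\in\mathcal F}\frac{P(\gamma)^2}{q(\gamma)}\le2e^{CL^2x}\Big(\frac\Xi Z\Big)^2\le e^{CL^2x},
$$
by (S1.6), Lemma S3(c) and (S1.7). Markov's inequality under $P$ proves (b). ∎

### S1.5 Counting ties

Fix $\epsilon\in(0,1/4)$. A *tie* is a pair $j<k$ in $V$ with $k-j\le D$ such that
$$
a_j,a_k\in[\epsilon^{-1},\epsilon^{-1}+1],\qquad\sum_{l\in(J_j\cup J_k)\setminus\{j,k\}}a_l\le1 .
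$$
The second condition makes distinct ties disjoint. By Lemma S5, with high probability both members of every tie have PIP at least $(2+4\epsilon)^{-1}-O(n^{-c})\ge\frac12-\epsilon$.

**Lemma S8.** *There is $c_\epsilon>0$ such that, with high probability, either $K<L^4$ or there are at least $2\lceil c_\epsilon K/L\rceil$ ties.*

*Proof.* Condition on $S$ with $K\ge L^4$. Constants in this proof may depend on $\epsilon$. Choose $c_1>0$ such that $|r_{jk}|\le1-4c_1$ for all $j\ne k$. Call a pair *admissible* if $|r_{jk}|\ge r_0$ and
$$
\max(|r_{lj}|,|r_{lk}|)\le|r_{jk}|+c_1\qquad\text{for all }l\in V\setminus\{j,k\}.
$$
Pairs with $|r_{jk}|<r_0$ contribute at most $n^{-c}$ to $K$, by (S1.2). Every other inadmissible pair shares an index with a pair whose term in $K$ is larger by a factor of at least $\Lambda^{c_1/2}$. Each pair is used in this way at most $CD$ times. So admissible pairs contribute at least $K/2$.

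Fix an admissible pair and put $t_0=\sqrt{2\log\Lambda}$. With probability at least $1/2$, $\theta_V$ vanishes within distance $3D$ of $j$. The scores on $J_j\cup J_k$ then have their null law, up to a negligible error.

Take $z_j>0$, and take $z_k$ with the sign of $r_{jk}$. The conditions on $a_j$ and $a_k$ then describe a rectangle with sides of order $1/t_0$, at distance $O(1/t_0)$ from $(t_0,\pm t_0)$. The null density on it is at least $ce^{-t_0^2/(1+|r_{jk}|)}$. So the rectangle has probability at least $c\Lambda^{-2/(1+|r_{jk}|)}/L$.

Given a point of the rectangle, each other $z_l$ is Gaussian with variance at most one. Its mean has absolute value at most
$$
\frac{|r_{lj}|+|r_{lk}|}{1+|r_{jk}|}\,t_0+O(1/t_0)\le(1-c_1)t_0+O(1/t_0).
$$
With conditional probability $1-o(1)$, all these scores in $J_j\cup J_k$ are at most $(1-c_1/2)t_0$ in absolute value. Their odds then sum to at most $CD\Lambda^{-c_1/2}\le1$. The number of admissible ties therefore has expectation $\mu\ge cK/L\ge cL^3$.

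Tie events for admissible pairs more than $10D$ apart have negligible covariance. Indeed, by (F1), we may drop from their means all signals farther than $3D$, and set the cross-covariance of their noises to zero, at negligible cost in total variation. The two events are then independent. Each admissible pair has at most $CD$ admissible pairs within distance $10D$. The variance of the count is thus at most $CD\mu+o(1)=o(\mu^2)$, and Chebyshev's inequality proves the claim. ∎

## S2 Proofs

We work on the intersection of the high-probability events above. Two general relations are needed.

First, Jensen's inequality gives $\operatorname{gap}_{N,\alpha}(q)\le\operatorname{KL}(q\|P)$. For $\alpha\in(0,1)$ and the law $\nu\propto P^{1-\alpha}q^\alpha$, it also gives
$$
(1-\alpha)\operatorname{gap}_{N,\alpha}(q)\ge-\log\sum_\gamma P(\gamma)^{1-\alpha}q(\gamma)^\alpha=(1-\alpha)\operatorname{KL}(\nu\|P)+\alpha\operatorname{KL}(\nu\|q).\tag{S2.1}
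$$
The equality follows by substitution and is the variational formula for the Rényi divergence (van Erven and Harremoës, 2014).

Second, let $\operatorname{TC}(\nu)\in[0,p]$ be the sum of the marginal entropies of a law $\nu$ minus its joint entropy. Write $\nu_j$ for its inclusion probabilities and $\operatorname{kl}$ for the Bernoulli divergence. For a product distribution $q$ with probabilities $\rho$,
$$
\operatorname{KL}(\nu\|q)=\operatorname{TC}(\nu)+\sum_j\operatorname{kl}(\nu_j\|\rho_j).\tag{S2.2}
$$

**Proof of Theorem 1(a).** By Lemma S7(a) and optimality, for all $N$ and $\alpha$,
$$
\operatorname{gap}_{N,\alpha}(\widehat q)\le KL^{-c}+n^{-c}.\tag{S2.3}
$$
For $N=1$ this is the first claim. By the Pinsker, Cauchy–Schwarz and triangle inequalities, the right side of (S2.1) is at least $2\alpha(1-\alpha)\operatorname{TV}(q,P)^2$. This is the inequality behind Lemma 1 of Mai et al. (2026), and it gives the second claim. ∎

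**Proof of Theorem 1(b).** By Lemma S8 there are $2k_0$ ties, where $k_0=\lceil c_\epsilon K/L\rceil$. It suffices to show that at least $k_0$ of them contain an index with $\widehat\rho_j\le\epsilon$.

Suppose not. Then $k_0$ disjoint ties have both variational probabilities above $\epsilon$. A draw from $\widehat q$ includes both members of each such tie independently, with probability at least $\epsilon^2$. Put $k=\lceil\epsilon^2k_0/2\rceil$, which is at most $s/L^2$ by (S1.1). Chernoff's bound gives $\widehat q(\mathcal A_k^c)\le e^{-\epsilon^2k_0/8}$. Since $\log N\le K/L^2$, the event $\mathcal E$ that all $N$ draws lie in $\mathcal A_k$ has probability $f\ge1/2$.

Let $\bar w$ be the average of the $N$ ratios $P/\widehat q$. Then $\mathbb E\bar w\le1$ and $\mathbb E[\bar w\mathbf 1_{\mathcal E}]\le P(\mathcal A_k)$. Apply the power mean inequality, and then Jensen's inequality on $\mathcal E$ and on its complement:
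$$
-\operatorname{gap}_{N,\alpha}(\widehat q)\le\mathbb E\log\bar w\le f\log\frac{P(\mathcal A_k)}f+(1-f)\log\frac1{1-f}\le\tfrac12\log P(\mathcal A_k)+\log2 .
$$
By Lemma S2, the gap is at least $ckL-\log2\ge c\,c_\epsilon\epsilon^2K-\log2$. Since $K\ge L^4$, this contradicts (S2.3) for large $n$, uniformly in $\alpha$ and $N$. ∎

**Proof of Theorem 1(c).** Let $\alpha=p^{-4}$. Let $q_1$ be the product distribution with probabilities $(1-\alpha)\rho_j^\star+\alpha/2$. By (S2.2), $\operatorname{KL}(P\|q_1)\le\operatorname{TC}(P)+2p\alpha$.

**Step 1: The weights of $q_1$ are rarely large.** Take $q_0$ and $t$ from Lemma S7(b). Since $\log(P/q_0)\le CpL$ everywhere, we have $\operatorname{KL}(P\|q_0)\le t+1$.

Let $h_j^2=\sum_{i=0,1}\{\sqrt{q_{0j}(i)}-\sqrt{q_{1j}(i)}\}^2$ be the squared Hellinger distance between the $j$th marginals. Compare both marginals with $\operatorname{Bernoulli}(\rho_j^\star)$. Squared Hellinger distance is at most the KL divergence, and at most twice the total variation. So (S2.2) gives
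$$
\sum_jh_j^2\le2(t+1)+2p\alpha\le3t .
$$

Put $\kappa=1/\log(2/\alpha)$. For $0\le x\le e^{1/\kappa}$, Taylor's theorem in the variable $\sqrt x$ gives
$$
x^{1+\kappa}\le1+(1+\kappa)(x-1)+C(\sqrt x-1)^2 .
$$
Every marginal ratio $q_{0j}/q_{1j}$ lies in this range. Hence $\mathbb E_{q_0}(q_0/q_1)^\kappa\le\prod_j(1+Ch_j^2)\le e^{Ct}$. For any $v>0$,
$$
P(q_0/q_1>e^v)\le P(P>e^tq_0)+e^t\,q_0(q_0/q_1>e^v)\le O(e^{-cL^2})+e^{Ct-\kappa v}.
$$
Take $v$ to be a large constant multiple of $t/\kappa$. Then $w=P/q_1$ exceeds $e^{t_1}$ with negligible posterior probability, where $t_1=t+v\le C(1+K)L^7$.

**Step 2: The gap at $q_1$.** The truncated weight $w^{1-\alpha}\mathbf 1\{w\le e^{t_1}\}$ has $q_1$-mean $\mu\le1$. By Jensen's inequality,
$$
\mu=\mathbb E_P[w^{-\alpha}\mathbf 1\{w\le e^{t_1}\}]\ge e^{-\alpha\operatorname{KL}(P\|q_1)}-O(e^{-cL^2}).
$$
By Hoeffding's inequality, the average of $N$ copies falls below $\mu-\alpha^2$ with probability at most $\exp(-2N\alpha^4e^{-2t_1})$. This is at most $e^{-n}$ because $\log N\ge(1+K)L^8$. On that event we use $w\ge e^{-n^C}$, from Lemma S3(a). It follows that
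$$
(1-\alpha)\operatorname{gap}_{N,\alpha}(q_1)\le-\log(\mu-\alpha^2)+n^Ce^{-n}\le\alpha\{\operatorname{TC}(P)+Cp\alpha\}.
$$

**Step 3: Comparison with the optimiser.** Let $\nu\propto P^{1-\alpha}\widehat q^{\,\alpha}$. By optimality, (S2.1) and (S2.2),
$$
\frac{1-\alpha}\alpha\operatorname{KL}(\nu\|P)+\operatorname{TC}(\nu)+\sum_j\operatorname{kl}(\nu_j\|\widehat\rho_j)\le\operatorname{TC}(P)+Cp\alpha.\tag{S2.4}
$$
Thus $\operatorname{KL}(\nu\|P)\le Cp^{-3}$, and $\Delta=\operatorname{TV}(\nu,P)\le Cp^{-3/2}$ by Pinsker's inequality.

Write $h_2$ for the binary entropy. Under a maximal coupling, Fano's inequality shows that the joint entropies of $\nu$ and $P$ differ by at most $p\Delta+h_2(\Delta)$. Their marginal entropies differ by at most $h_2(\Delta)$ each. Hence $|\operatorname{TC}(\nu)-\operatorname{TC}(P)|\le Cp^{-1/2}\log p$.

Returning to (S2.4) and applying Pinsker's inequality to each coordinate gives $\sum_j(\nu_j-\widehat\rho_j)^2\le Cp^{-1/2}\log p$. Also $\sum_j(\nu_j-\rho_j^\star)^2\le p\Delta^2\le Cp^{-2}$. Since $p\ge n^\delta$, the claim follows. ∎

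**Proof of Corollary 1.** The autoregressive covariance satisfies Assumption 1(i). By the Markov property, $r_{jk}=0$ if an element of $S$ lies between $j$ and $k$. Otherwise, let $i<j$ and $l>k$ be the nearest elements of $S$, placed at infinity if absent. Gaussian conditioning gives
$$
r_{jk}^2=r^{2(k-j)}\,\frac{1-r^{2(j-i)}}{1-r^{2(k-i)}}\cdot\frac{1-r^{2(l-k)}}{1-r^{2(l-j)}}\le r^{2(k-j)}.
$$
With high probability $|S|\le2s$. Then all but $O(sD)=o(p)$ adjacent pairs are farther than $D$ from $S$, and for these $|r_{j,j+1}|$ differs negligibly from $r$. Each remaining adjacent pair contributes at most $\Lambda^{-2/(1+r)}$ to $K$. Non-adjacent pairs contribute at most $pD\Lambda^{-2/(1+r^2)}=o(p\Lambda^{-2/(1+r)})$ in total.

Since $\Lambda=\{1+o(1)\}p\sqrt n/s$, we obtain $K=\{1+o(1)\}\,p\Lambda^{-2/(1+r)}=\{1+o(1)\}K_\star$. The three claims now follow from Theorem 1, with $\epsilon=\eta/2$ in part (b). ∎

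**Proof of Theorem 2.** For $j\in\widehat S$, Lemma S2 shows that $1-\rho_j^\star$ is negligible. For $j\notin\widehat S$, the claim is Lemma S5 with $S'=\widehat S$. ∎
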